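# Online Learning with Unreliable Comparisons and Non-Stationary Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies online learning when the loss changes in every period and the only feedback is one comparison between two points. The answer is wrong with probability at most $\eta<1/2$. Such noise is harmless if the loss is fixed, or if the error probability is exactly $\eta$. We show that in general it changes what can be learned. For weakly pseudo-convex losses, and already for convex losses in the plane with a common minimizer, every algorithm has regret $\Omega(\eta T)$, and this order is tight. If the gradients satisfy the acute angle condition with constant $Z$, we obtain regret $\tilde O(\sqrt{nT(1+V_T)})$ in dimension $n$ for every $\eta<1/2$, without knowing the path variation $V_T$. The leading factor is $\exp(\tilde O(\eta^2/Z^2))$, and we prove a matching lower bound on this exponent for quadratic losses. With a larger factor, the regret improves to the optimal order $\tilde O(1+V_T)$.

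## 1 Introduction

In online learning, a player acts in a convex set $\mathcal X\subset\mathbf R^n$ for $T$ periods against unknown losses $f_1,\dots,f_T$. The non-stationary regret compares the player with the minimizers $x_t^*$ of the individual losses (Besbes et al. [2015], Yang et al. [2016]). It is usually bounded in terms of the path variation
$$V_T=\sum_{t<T}\|x_t^*-x_{t+1}^*\|.$$
Gao, Li and Zhang [2018] obtained regret $O(\sqrt{T+V_TT})$ for *weakly pseudo-convex* (WPC) losses. This class contains the convex losses and the losses satisfying an *acute angle* condition. Their bandit algorithm uses one bit per period, namely which of two points has the smaller loss. They asked whether the knowledge of $V_T$ can be removed, and whether the results extend to noisy and non-smooth losses.

A standard model of noisy comparisons assumes only that each answer is correct with probability at least $1-\eta$ (Feige et al. [1994], Massart and Nédélec [2006]). For a fixed loss, one repeats each comparison and takes a majority (Jamieson et al. [2012], Saha et al. [2021], Richtárik and Mahran [2026]). Other work assumes that the error probability is a function of the difference in loss, which makes gradient estimation possible (Lu et al. [2026], Chen et al. [2026]). Neither device applies when the loss changes after every answer and the errors follow no known law. An example is a stream of users with different preferences around a common ideal point, each of whom answers one question, and a small fraction of whom answer arbitrarily.

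We determine when sublinear regret is possible in this model, and at what cost.

- For WPC losses, the normalized gradient method has regret $O(\eta T+\sqrt{nT(1+V_T)})$. No algorithm can remove the term $\eta T$, even for convex losses with $n=2$ and $V_T=0$ (Theorem 1). The term disappears if the error probability is exactly $\eta$. Thus an adversary who only *corrects* wrong answers can make learning impossible.
- Under the acute angle condition with constant $Z$, the rate of Gao et al. is recovered up to logarithms for every $\eta<1/2$, with $V_T$ unknown (Theorem 3). For $\eta\ge Z/4$, the cost is a factor exponential in $\eta^2/Z^2$, up to logarithmic factors that depend only on $\eta$. This cost is necessary (Theorem 2). In particular, for smooth strongly convex losses with condition number $\kappa$ and fixed $\eta$, it is $e^{\Theta(\kappa)}$.
- For fixed $n$, $Z$ and $\eta$, the optimal regret is $\tilde\Theta(1+V_T)$ (Theorem 4).
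- If the noise is oblivious, the rate of Theorem 3 is attained with a larger factor and $O(n)$ operations per period (Theorem 5).

To our knowledge, no sublinear regret bound was known in this model when $\eta$ is large compared with $Z$, even for quadratic losses with a common minimizer.

Helpful adversaries are known to cause computational hardness in classification (Diakonikolas and Kane [2022]) and to shift thresholds in community detection (Moitra et al. [2016]). Our lower bounds hold regardless of computing power, and they adapt the statistical query argument of Kearns [1998]. The monotone adversary of Blum et al. [2024] is different from ours: it adds alternatives to a comparison under a fixed loss.

The main new tool for the upper bounds is a pairing of candidate minimizers. Paired candidates place opposite bets on the answer, so the noise cannot raise their total wealth, while the true minimizer still profits. Exponential weights with candidate-dependent tests go back to the kernel method of Bubeck et al. [2017].

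Section 2 gives the model. Section 3 treats WPC losses and proves the lower bounds. Section 4 presents the algorithms under the acute angle condition, and Section 5 lists open questions.

## 2 Problem Setup

Let $\mathcal X$ be a compact convex subset of the unit ball, and let $T\ge4$. The losses are fixed before play and defined on $\mathcal B=\{x:\|x\|\le2\}$, and $x_t^*$ minimizes $f_t$ over $\mathcal X$. We write $C$ and $c_0$ for positive absolute constants that may change between occurrences, $B(c,\rho)$ for a closed ball, and $\Phi$ for the standard normal distribution function.

**Definition 1 (Regular Losses)** *The losses are regular if, on $\mathcal B$, $\|\nabla f_t\|\le M$ and $\nabla f_t$ is $L$-Lipschitz, and if $\|x-x_t^*\|\le D\|\nabla f_t(x)\|^\gamma$ on $\mathcal X$.*

These are the regularity assumptions of Gao et al. for bandit feedback, and we make them throughout. The known constants $L,D,\gamma$ only determine the distance between compared points, and do not enter our regret bounds. For $x\ne x_t^*$, let $u_t(x)=-\nabla f_t(x)/\|\nabla f_t(x)\|$. The next two definitions are also theirs.

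**Definition 2 (Weak Pseudo-Convexity)** *For all $t$ and $x\in\mathcal X\setminus\{x_t^*\}$, we have $f_t(x)-f_t(x_t^*)\le K\,u_t(x)^\top(x_t^*-x)$.*

**Definition 3 (Acute Angle)** *For some $Z\in(0,1]$, all $t$ and all $x\in\mathcal X\setminus\{x_t^*\}$, we have $u_t(x)^\top(x_t^*-x)\ge Z\|x_t^*-x\|$.*

Convex losses are WPC with $K=M$, and acute-angle losses are WPC with $K=M/Z$. A smooth strongly convex function with condition number $\kappa$ satisfies Definition 3 about its global minimizer with $Z=\kappa^{-1/2}$. By the triangle inequality, Definition 3 gives, for every point $z$,
$$u_t(x)^\top(z-x)\ge Z\|z-x\|-2\|z-x_t^*\|.\tag{1}$$

In period $t$ the player chooses $x_t\in\mathcal X$ and $y_t\in\mathcal B$. The true answer is $s_t=\operatorname{sign}(f_t(x_t)-f_t(y_t))$, with ties decided by a fair coin. The player sees only a report $b_t\in\{\pm1\}$.

**Definition 4 (Bounded Noise)** *Given $s_t$ and everything that has happened so far, including the player's random choices, $b_t\ne s_t$ with probability at most $\eta\in(0,1/2)$. The noise is oblivious if this probability is a fixed function of $(t,x_t,y_t,s_t)$, and uniform if it always equals $\eta$.*

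The player knows $\eta$ and, when relevant, $Z$. Both points are charged:
$$\mathrm{Regret}_T=\mathsf E\sum_{t=1}^T\big(f_t(x_t)+f_t(y_t)-2f_t(x_t^*)\big).$$

To *probe* $x$ in direction $v$ means to play the pair $(x,\,x+\delta v/\|v\|)$. Here
$$\zeta=\frac{Z}{4000\,T^2\sqrt n},\qquad \delta=\min\Big\{\frac1T,\ \frac{\zeta(\zeta/D)^{1/\gamma}}{L}\Big\},$$
with $Z=1$ if Definition 3 is not assumed. By Taylor's formula, $s_t=\operatorname{sign}(u_t(x)^\top v)$ whenever $\|x-x_t^*\|\ge\zeta$ and $|u_t(x)^\top v|\ge\zeta\|v\|$.

If $v$ is a centered isotropic Gaussian vector independent of $x$, the second condition fails with probability at most $\zeta\sqrt n$. In the analysis we then replace the report by $\operatorname{sign}(u_t(x)^\top v)$, flipped with probability $\eta$. Over $2T$ periods this changes the run with probability at most $1/T$, and the regret by $O(M)$. For Gaussian probes with $\|x-x_t^*\|\ge\zeta$ we may therefore use
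$$\mathsf E[b_t\mid\text{past},x,v]=(1-\eta)\operatorname{sign}(u_t(x)^\top v)+\xi_t,\qquad|\xi_t|\le\eta.\tag{2}$$
Section 4 relies on reports only at distance at least $Z/(4000T)\ge\zeta$ from $x_t^*$.

## 3 The Weakly Pseudo-Convex Setting

We first record what the method of Gao et al. achieves. In Gaussian form, it probes $x_t$ in a direction $v_t\sim N(0,I)$ and sets $x_{t+1}=\Pi_{\mathcal X}(x_t+\alpha b_tv_t)$, where $\alpha=\sqrt{(1+V_T)/(nT)}$.

**Proposition 1** *Let $R_T=\sqrt{nT(1+V_T)}$. For WPC losses, this method has regret at most $C(KR_T+K\eta T+M)$ under bounded noise, and at most $C(KR_T/(1-2\eta)+M)$ under uniform noise. For acute-angle losses and bounded noise with $\eta\le Z/4$, its regret is at most $CMR_T/Z$.*

**Proof:** We have
$$\|x_{t+1}-x_{t+1}^*\|^2\le\|x_t-x_t^*\|^2-2\alpha b_tv_t^\top(x_t^*-x_t)+\alpha^2\|v_t\|^2+4\|x_t^*-x_{t+1}^*\|.$$
By (2), the conditional mean of $b_tv_t$ is $\sqrt{2/\pi}\,((1-\eta)u_t(x_t)+r_t)$ with $\|r_t\|\le\eta$. Periods with $\|x_t-x_t^*\|<\zeta$ contribute $O(\zeta)$ each to the sums below. Hence
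$$(1-\eta)\,\mathsf E\sum_tu_t(x_t)^\top(x_t^*-x_t)\le CR_T+\eta\,\mathsf E\sum_t\|x_t-x_t^*\|.$$
Definitions 2 and 3 give the first and third claims. Under uniform noise $r_t=-\eta u_t(x_t)$, which gives the second. □

The lower bounds use the following observation. If the loss is random, bounded noise can move the probability of a report anywhere in an interval of length $\eta$, and so can erase small signals completely. In the remainder of this section, $\mathcal X$ is the unit ball and $\theta$ is uniform on the sphere of radius $1/2$.

**Lemma 1** *For each $\theta$, let $\mathcal D_\theta$ be a distribution of losses minimized over $\mathcal B$ at $\theta$. Let $p_\theta(x,y)$ be the probability that the true answer to $(x,y)$ is $+1$. Suppose a function $p_0$ with values in $[0,1]$ and an integer $T_0\ge1$ satisfy, for every pair,*
$$\mathsf P_\theta\big(|p_\theta(x,y)-p_0(x,y)|>\eta/4\big)\le\frac1{4T_0}.$$
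*Draw the losses independently given $\theta$: take $\|x-\theta\|^2/5$ with probability $\eta/4$, and a sample of $\mathcal D_\theta$ otherwise. Then there is an oblivious noise rule, depending on $\theta$, under which every algorithm has expected regret at least $\eta/320$ in each of the first $T_0$ periods.*

**Proof:** Let $\tilde p_\theta$ be the probability of $+1$ under the mixture. Call a pair good if $|p_\theta-p_0|\le\eta/4$, so that $|\tilde p_\theta-p_0|\le\eta/2$. On a good pair, with probability $\eta$ replace the answer by a coin that shows $+1$ with probability
$$\tfrac12+(1-\eta)(p_0-\tilde p_\theta)/\eta\in[0,1].$$
Leave other pairs alone. On good pairs the report is $+1$ with probability $(1-\eta)p_0+\eta/2$, which does not depend on $\theta$.

Consider a reference run in which all reports follow this law. It is independent of $\theta$, and can be coupled with the real run until the first pair that is not good. Such a pair occurs within $T_0$ periods with probability at most $1/4$.

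In the reference run $\|x_t-\theta\|\ge1/2$ with probability at least $1/2$, by the symmetry $\theta\mapsto-\theta$. In the real run this therefore has probability at least $1/4$. Since $f_t$ is independent of $x_t$ given $\theta$, the expected regret in period $t$ is at least $\frac\eta4\cdot\frac1{20}\cdot\frac14$. □

By averaging, the resulting total regret is attained by a deterministic $\theta$ and loss sequence.

**Theorem 1** *Let $n=2$. For every $\eta$, $T$ and algorithm, there are regular convex losses with $M=K=1$ and $V_T=0$, and oblivious noise, such that $\mathrm{Regret}_T\ge\eta T/320$. The constants $L,D$ depend only on $\eta$ and $T$, and $\gamma=1$.*

**Proof:** The losses will order points by their norm outside the disc of radius $1/2$. Inside it they will order points by their direction from $\theta$, with a random orientation.

Use orthonormal coordinates centered at $\theta$: the depth $r(x)=2\theta^\top(\theta-x)$ and a lateral coordinate $l(x)$. Both are at most $3$ in absolute value on $\mathcal B$. Let $o(x)=(\|x\|^2-\frac14)_+^2$. Then
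$$r(x)=\|x-\theta\|^2+\tfrac14-\|x\|^2\ge\|x-\theta\|^2-\sqrt{o(x)}.$$
The probability that $\theta$ lies within distance $d$ of a given line is $O(\sqrt d)$. Choose $d$ so that it is at most $1/(4T)$. Put $k=7/d$, and for a uniform sign $\chi$ define
$$h_0(x)=\int_{-\infty}^{6/d^2}e^{ka}\big(\chi l(x)-a\,r(x)\big)_+^2\,da.$$
This function is convex and vanishes at $\theta$. Where $r\ge d^2/2$ it equals $2k^{-3}r^2e^{k\chi l/r}$, and so is at least a constant $h_{\min}>0$. Let $h=h_0+h_{\min}\|x-\theta\|^2/50$, and let $h_{\max}$ bound $h$ on $\mathcal B$ for all $\theta$ and $\chi$.

Let $\nu$ be the norm whose unit ball is $[-1,1]^2$ with corners rounded at radius $1/2$. On the positive quadrant it is monotone, and it equals the larger argument when that is at least twice the smaller. Take $U$ uniform on $[U_0,2U_0]$, with $U_0$ large, and set
$$f=\nu\big(o,\,e^{-U}h\big).$$

The function $f$ is convex and grows at least quadratically from $\theta$, which gives the error bound with $\gamma=1$. Its gradient is Lipschitz, because the Hessian of $\nu$ is $O(1/\nu)$, while $\|\nabla o\|^2=O(o)$ and $\|\nabla h\|^2=O(h)$. Rescaling $f$ gives $M=1$ and changes no comparison.

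Fix $x\ne y$, suppose that $\theta$ is at distance at least $d$ from their line, and let $\bar o=\max\{o(x),o(y)\}$. Consider two events.

- $\bar o\ge4e^{-U}h_{\max}$. Then $f$ orders $x$ and $y$ exactly as $o$ does, ties included.
- $\bar o\le e^{-U}h_{\min}/2$. For large $U_0$, this forces $r\ge d^2/2$ and $f=e^{-U}h$ at both points. Moreover,
$$\log\frac{h_0(x)}{h_0(y)}=k\chi\,\frac{l(x)r(y)-l(y)r(x)}{r(x)r(y)}+2\log\frac{r(x)}{r(y)}.$$
The numerator has magnitude at least $d\|x-y\|$. In units of $\|x-y\|/(r(x)r(y))$, the first term therefore has magnitude at least $7$ and the second at most $6$. So the order flips with $\chi$, and $|h_0(x)-h_0(y)|\ge h_{\min}\|x-y\|/9$. The quadratic term of $h$ cannot reverse this order. The true answer is thus a fair coin.

Neither event depends on $\theta$. Both fail with probability at most $\log(8h_{\max}/h_{\min})/U_0$, which is at most $\eta/4$ for large $U_0$. Lemma 1 applies with $T_0=T$ and
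$$p_0(x,y)=\tfrac12+\tfrac12\operatorname{sign}(o(x)-o(y))\,\mathsf P(\bar o\ge4e^{-U}h_{\max}),$$
where $\operatorname{sign}(0)=0$. This formula is also correct for $x=y$. □

The next theorem shows that well-behaved losses can hide their minimizer for an exponentially long time.

**Theorem 2** *Let $Z\le c_0\eta$ and $n=\lfloor1/(3Z^2)\rfloor$. For every $T$, $V\ge0$ and algorithm, there are convex quadratic losses with acute angle constant $Z$, $M=L=\gamma=1$, $D=O(Z^{-2})$ and $V_T\le V$, and oblivious noise, such that*
$$\mathrm{Regret}_T\ge c_0\,\eta\,\min\big\{T,\ (1+V)\,e^{c_0\eta^2/Z^2}\big\}.$$

**Proof:** Let $g,g'$ be independent standard Gaussian vectors, and set
$$A=I+\tfrac12(gg^\top+g'g'^\top),\qquad f(x)=\frac{(x-\theta)^\top A(x-\theta)}{15n}.$$
Let $\mathcal D_\theta$ be the law of $f$ conditioned on $\|g\|^2+\|g'\|^2\le4n$. Then $I\preceq A\preceq3nI$, which gives all the stated constants. The conditioning changes probabilities by at most $(2/e)^n\le\eta/8$, so we compute without it.

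For $x\ne y$, put $v=(x-y)/\|x-y\|$ and $m=(x+y)/2$. Let $\tau$ be the cosine between $v$ and $m-\theta$. The true answer is the sign of $v^\top A(m-\theta)/\|m-\theta\|$, which has the law of
$$\tau+\frac{1+\tau}2E_1-\frac{1-\tau}2E_2$$
for independent standard exponentials $E_1,E_2$. Its probability of being positive is
$$F(\tau)=1-\frac{1-\tau}2\,e^{-2\tau/(1-\tau)}\quad(0\le\tau<1),\qquad F(-\tau)=1-F(\tau).$$
With $s=2\tau/(1-\tau)$, we have $F'(\tau)=(3+s)e^{-s}/2$. Hence $F$ is $3/2$-Lipschitz.

Let $\varepsilon=\eta/24$. By the standard bound on spherical caps, $|v^\top\theta|\le\varepsilon/2$ and $|m^\top\theta|\le\varepsilon\|m\|/2$ except with probability $4e^{-n\varepsilon^2/2}$. In that case $\|m-\theta\|$ is within a factor $1\pm\varepsilon$ of $R=(\|m\|^2+\frac14)^{1/2}$, and $|\tau-v^\top m/R|\le2\varepsilon$.

Lemma 1 therefore applies with $p_0=F(v^\top m/R)$, $p_0(x,x)=1/2$ and $T_0=\lfloor e^{n\varepsilon^2/2}/16\rfloor$. Finally, concatenate up to $\lfloor V\rfloor+1$ independent copies of length $T_0$. Each change of $\theta$ adds at most $1$ to $V_T$. □

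In particular, linear regret already occurs when $n$ and $D$ are of order $\eta^{-2}\log T$. So no bound of order $T^{1-c_0}$ can hold with polynomial dependence on the parameters of Gao et al.

## 4 The Acute-Angle Setting

We now assume Definition 3. Since $\eta$ is only an upper bound on the noise, we may assume $\eta\ge Z/4$. Put
$$\Gamma=\log\frac1{\eta(1-2\eta)}\ge2,\qquad H=\Gamma^3\,\frac{\eta^2}{Z^2}.$$
We have $H\ge\Gamma^3/16$ and $\log(1/Z)\le\Gamma+\eta^2/Z^2$. Hence
$$\Gamma\log(200/Z)\le CH.\tag{3}$$

Call a random vector $m$ *$\sigma$-light* if $\mathsf P(e^\top(m-\mathsf Em)\ge s)\le\exp(1-s^2/\sigma^2)$ for all unit vectors $e$ and all $s>0$.

The first lemma splits any distribution into light pieces, and their number does not depend on $n$. It uses the objective of entropy-constrained quantization (Chou et al. [1989]). See Eldan [2020] for related decompositions.

**Lemma 2** *Let $p$ be a distribution with finite support $Y$ in the unit ball, and let $\sigma>0$. Then $Y$ has a partition into cells $Y_i$ of mass $\pi_i\ge e^{-5/\sigma^2}$ such that each $p(\cdot\mid Y_i)$ is $\sigma$-light.*

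**Proof:** Let $\mu_i$ be the mean of cell $i$. Choose the partition minimizing
$$\sum_i\sum_{z\in Y_i}p(z)\|z-\mu_i\|^2+\sigma^2\sum_i\pi_i\log(1/\pi_i).$$
The trivial partition has value at most $1$, so the heaviest cell $j$ has $\pi_j\ge e^{-1/\sigma^2}$.

Merging another cell $i$ with $j$ raises the first term by at most $4\pi_i$, and lowers the second by at least $\sigma^2\pi_i\log(\pi_j/\pi_i)$. Thus $\pi_i\ge\pi_je^{-4/\sigma^2}$.

Suppose $\{z\in Y_i:e^\top(z-\mu_i)\ge s\}$ has relative mass $q\in(0,1)$. Splitting it off lowers the first term by at least $\pi_iqs^2$, and raises the second by at most $\sigma^2\pi_iq(1+\log(1/q))$. Thus $q\le\exp(1-s^2/\sigma^2)$. □

The second lemma constructs a bet that stays profitable when the signal is much smaller than the noise.

**Lemma 3** *Let $0<a\le\eta/5$. For a large absolute constant $C_1$, put*
$$g=\tfrac12e^{-\Gamma},\qquad\sigma^{-2}=C_1\Gamma^3\eta^2/a^2,\qquad\Lambda=e^{16/\sigma^2}/g.$$
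*There is a function $\ell(m,v)$, odd in $m$, with $|\ell|\le\Lambda$ and $\mathsf E_{v\sim N(0,I)}|\ell(m,v)|\le1$, that has the following property. Probe $x$ in a direction $v\sim N(0,I)$. Let $m$ be a $\sigma$-light vector, independent of the probe and its report, with $\|m\|\le4$ and $u_t(x)^\top\mathsf Em\ge a$. Then $\mathsf E[b_t\,\ell(m,v)]\ge g$.*

**Proof:** For a signed measure $\mu$ on $(0,1/\sigma]$ of total variation at most $1$, let
$$\ell_0(m,v)=\int e^{-\omega^2\|m\|^2/2}\sinh(\omega m^\top v)\,\mu(d\omega),\qquad\Psi(s)=\int(2\Phi(\omega s)-1)\,\mu(d\omega).$$
Write $u=u_t(x)$. Gaussian integration gives, for fixed $m$,
$$\mathsf E|\ell_0|\le1,\qquad\mathsf E\ell_0^2\le e^{\|m\|^2/\sigma^2},\qquad\mathsf E[\operatorname{sign}(u^\top v)\,\ell_0]=\Psi(u^\top m).$$
Let $\ell$ be $\ell_0$ clipped to $[-\Lambda,\Lambda]$. Then $\mathsf E|\ell-\ell_0|\le\mathsf E\ell_0^2/\Lambda\le g$. By (2), it suffices to choose $\mu$ so that
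$$(1-\eta)\,\mathsf E\Psi(u^\top m)-\eta\ge2g=\eta(1-2\eta).\tag{4}$$
Fix a small absolute constant $\eta_0$, and choose $C_1$ afterwards.

*Case $\eta\ge\eta_0$.* Take the point mass at $1/\sigma$. By lightness,
$$\mathsf E\Psi(u^\top m)\ge1-2\Phi\Big(-\frac a{2\sigma}\Big)-2e^{1-a^2/(4\sigma^2)}\ge1-\frac{1-2\eta}2.$$
The left side of (4) is then at least $(1-2\eta)/2$, which suffices.

*Case $\eta<\eta_0$.* We make $\Psi$ almost linear near zero, so that the skewness of $m$ has no effect. Let $k=\lceil4\log(1/\eta)\rceil$ and
$$\psi(s)=\int_0^s\big(1-e^{-k/(1+r^2)}\big)\,dr.$$
This function is odd and increasing. It satisfies $|\psi(s)|\le|s|$, and $|\psi(s)-s|\le e^{-k/2}$ on $[-1,1]$. The Bessel function $J_1$ satisfies $|J_1(r)|\le r/2$ for $r\ge0$, and
$$1-e^{-k/w}=\int_0^\infty e^{-w\tau}\sqrt{k/\tau}\,J_1(2\sqrt{k\tau})\,d\tau\qquad(w>0).$$
Setting $w=1+r^2$ and integrating in $r$ gives
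$$\psi(s)=\int_0^\infty\big(2\Phi(\sqrt{2\tau}\,s)-1\big)\,\beta(\tau)\,d\tau,\qquad|\beta(\tau)|\le\frac{k\sqrt\pi\,e^{-\tau}}{2\sqrt\tau}.$$
In particular $\int|\beta|\le2k$.

Put $\lambda=16k\eta/a$. Let $\mu$ be the image of $\beta(\tau)\,d\tau/(2k)$, restricted to $\tau\le k$, under $\omega=\lambda\sqrt{2\tau}$. For large $C_1$ we have $4k\lambda^2\le\sigma^{-2}$, so $\mu$ is admissible. Also $|\Psi(s)-\psi(\lambda s)/(2k)|\le e^{-k}$.

The variable $X=\lambda u^\top(m-\mathsf Em)$ is centered, with $\mathsf P(|X|\ge s)\le2e^{1-4ks^2}$. Moreover $\lambda a\le1/2$ for small $\eta_0$. Therefore
$$\mathsf E\psi(\lambda u^\top m)\ge\mathsf E\psi(\lambda a+X)\ge\lambda a-e^{-k/2}-2\,\mathsf E\big[|X|\mathbf 1_{|X|>1/2}\big]\ge16k\eta-C\eta^2.$$
Thus $\mathsf E\Psi(u^\top m)\ge4\eta$, which gives (4). □

With these parameters we write $\Lambda_1=2\Lambda e^{5/\sigma^2}$ and $\varepsilon=g/(4\Lambda_1^2)$. For large $C_1$, we also have $e^{1-1/(25\sigma^2)}\le g/16$.

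**Definition 5 (Halving Routine)** *An $(N,p)$-halving routine receives $c\in\mathcal X$ and $\rho\ge Z/(200T)$. It plays $N$ periods with $x_t\in\mathcal X\cap B(c,\rho)$ and returns a point of that set. If some $z^*\in\mathcal X\cap B(c,\rho)$ satisfies $\|x_t^*-z^*\|\le Z\rho/100$ throughout, the output must be within $\rho/2$ of $z^*$ with probability at least $p$, conditionally on the past.*

We describe our routine in coordinates where $c=0$ and $\rho=1$.

> **Algorithm 1: Paired Betting**
>
> **Initialization:** Apply Lemma 3 with $a=Z/20$. Let $Y\subset\mathcal X\cap B(0,1)$ be a $Z/100$-net with $|Y|\le(300/Z)^n$. Set $W\equiv1$ on $Y$.
>
> **Repeat** for $N=\lceil2n\log(300/Z)/(\varepsilon g)\rceil$ periods:
>
> 1. Partition $p=W/\sum W$ by Lemma 2, with masses $\pi_i$ and means $\mu_i$.
> 2. Draw $i,j\sim\pi$ and $v\sim N(0,I)$ independently. Probe $x=(\mu_i+\mu_j)/2$ in direction $v$ and receive $b$.
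> 3. Set $G_{ij}=0$ outside $Y_i$. For $z\in Y_i$, let $\pi_iG_{ij}(z)$ equal
>    - $-1$, if $\|z-\mu_j\|\le2/5$ ($z$ is *taxed*);
>    - $+1$, if $\|z-\mu_j\|>2/5$ and $\|z-x\|<1/10$ ($z$ is *excused*);
>    - $b\,\mathsf E_{z'\sim p(\cdot\mid Y_j)}\,\ell\big((z-x)-(z'-\mu_j),v\big)$ otherwise ($z$ *bets*).
> 4. Define $G_{ji}$ by exchanging $i$ and $j$. With $G=G_{ij}+G_{ji}$, update $W\leftarrow W\cdot(1+\varepsilon G)$.
>
> **Output** the point $\mu_j$ of a uniformly random period.

**Lemma 4** *Algorithm 1 is an $(N,g/8)$-halving routine with $N\le ne^{CH}$.*

**Proof:** The bound on $N$ follows from the parameter choices and (3). Note that $|G|\le\Lambda_1$. Until the last step, expectations are conditional on the past.

*The total weight barely grows.* Since $2x=\mu_i+\mu_j$, the vector $m=(z-x)-(z'-\mu_j)$ changes sign when $(z,i)$ and $(z',j)$ are exchanged. As $\ell$ is odd, $\sum_zp(z)G(z)$ is the average, over independent $z\sim p(\cdot\mid Y_i)$ and $z'\sim p(\cdot\mid Y_j)$, of
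$$b\,\ell(m,v)\big(\mathbf 1_{z\text{ bets}}-\mathbf 1_{z'\text{ bets}}\big)-\mathbf 1_{z\text{ taxed}}-\mathbf 1_{z'\text{ taxed}}+\mathbf 1_{z\text{ excused}}+\mathbf 1_{z'\text{ excused}}.$$
The three labels do not depend on $v$, and $\mathsf E_v|\ell|\le1$. Whatever the noise does, this expression therefore has expectation at most $2\cdot\mathbf 1_{z\text{ excused}}+2\cdot\mathbf 1_{z'\text{ excused}}$.

If $z$ is excused, then $\|x-\mu_i\|=\|x-\mu_j\|>3/10$. So $z-\mu_i$ has a component of at least $1/5$ along $x-\mu_i$. By lightness, excused points have relative mass at most $g/16$, and the same holds in $Y_j$. Hence
$$\mathsf E\sum_zp(z)G(z)\le g/4.$$

*The true candidate gains.* Let $z^\circ\in Y$ be nearest to $z^*$, so that $\|z^\circ-x_t^*\|\le Z/50$. If $z^\circ$ bets, (1) gives $u_t(x)^\top(z^\circ-x)\ge Z/20$. Its bet then has mean at least $g$ by Lemma 3. Let $q$ be the probability over $j\sim\pi$ that $\|z^\circ-\mu_j\|\le2/5$. The factor $1/\pi_i$ cancels the probability of drawing the cell of $z^\circ$, so
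$$\mathsf EG(z^\circ)\ge2\big(g(1-q)-q\big)\ge2g-4q.$$

Using $s-s^2\le\log(1+s)\le s$ for $|s|\le1/2$, the expected increase of $\log p(z^\circ)$ is at least
$$\varepsilon(2g-4q)-\varepsilon^2\Lambda_1^2-\varepsilon g/4\ge\varepsilon(g-4q).$$
The total increase is at most $\log|Y|\le N\varepsilon g/2$. So the average of $\mathsf Eq$ over the $N$ periods is at least $g/8$. With at least this probability, the output is within $2/5+1/100<1/2$ of $z^*$. □

A small success probability can be amplified, because a very accurate candidate can be recognized by probing along straight lines.

**Lemma 5** *Any $(N,p)$-halving routine yields a procedure $\mathrm{Locate}(c,\rho)$, for $1/T\le\rho\le2$, whose points $x_t$ and output lie in $\mathcal X\cap B(c,4\rho)$. Suppose $z^*\in\mathcal X\cap B(c,\rho)$ and $\|x_t^*-z^*\|\le w$ throughout. Then, with probability at least $1-T^{-2}$, the output is within $C(w/Z^2+1/T)$ of $z^*$. The length of the procedure is deterministic and at most*
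$$B=CN(1-2\eta)^{-2}(2/p)^{C\log(200/Z)}\log^4T.$$
*For Algorithm 1, $B\le ne^{CH}\log^4T$.*

**Proof:** We first describe one stage, with center $c$ and radius $\rho$. Let $k=\lceil\log_2(100/Z)\rceil$. A *trial* applies the routine $k$ times in succession, with radii $\rho,\rho/2,\dots$, each time centered at the previous output. Run $P=\lceil4p^{-k}\log T\rceil$ trials to obtain $P$ candidates in $B(c,2\rho)$.

For each pair of candidates $z,z'$, probe their midpoint in direction $z-z'$ for $\lceil2(1-2\eta)^{-2}\log(PT^4)\rceil$ periods, idling there if $z=z'$. Declare $z$ the winner if most reports are $+1$, and $z'$ otherwise. Return a candidate that beats all candidates farther than $\rho/4$ from it, or return $c$ if there is none.

Suppose $\|z^*-c\|\le\rho$ and $w\le Z^2\rho/20000$. The drift condition of Definition 5 then holds at all $k$ radii. Except with probability $T^{-4}$, some candidate $z$ is within $Z\rho/100$ of $z^*$.

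If $\|z-z'\|>\rho/4$ and $x$ is their midpoint, (1) gives $u_t(x)^\top(z-x)\ge Z\|z-x\|/2$ in every period. All true answers thus favor $z$. By the Azuma–Hoeffding inequality, $z$ wins all these contests except with probability $T^{-4}$. The returned point is then within $\rho/4$ of $z$, and hence within $\rho/2$ of $z^*$.

Locate runs stages with radii $\rho,\rho/2,\dots$ as long as the radius is at least $1/T$. Let $\rho'$ be the first radius in this sequence below $\max\{20000w/Z^2,1/T\}$. With probability at least $1-T^{-2}$ all earlier stages succeed, leaving the center within $\rho'$ of $z^*$. Later stages move it by at most $4\rho'$. Counting periods gives $B$, and (3) gives the last claim. □

To follow a moving minimizer, we call Locate at random times, in the spirit of Auer et al. [2019]. The frequency is tuned to the movement observed so far.

> **Algorithm 2: Tracking with Unknown Variation**
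>
> **Initialization:** any $c\in\mathcal X$, and $S=2$.
>
> **Repeat:** Play $(c,c)$ for one period. Then, with probability $q=\min\{1,\sqrt{S/(BT)}\}$, compute $\hat c=\mathrm{Locate}(c,2)$ and set $S\leftarrow S+\|\hat c-c\|$ and $c\leftarrow\hat c$.

**Theorem 3** *Assume the acute angle condition and bounded noise with $Z/4\le\eta<1/2$. Without knowing $V_T$, Algorithm 2 based on Algorithm 1 achieves*
$$\mathrm{Regret}_T\le M\exp\Big(C\,\Gamma^3\frac{\eta^2}{Z^2}\Big)\sqrt{nT(1+V_T)}\,\log^2T.$$

**Proof:** We show that, for any halving routine,
$$\mathsf E\sum_{t\le T}\|x_t-x_t^*\|\le CZ^{-2}\sqrt{BT(1+V_T)}.\tag{5}$$
The theorem then follows from Lemma 5 and the gradient bound. Inequality (5) is trivial if $B(1+V_T)>T$, so assume otherwise. Take $B$ to be an integer and pad each call to exactly $B$ periods. For the analysis, repeat $f_T$ so that the last call can finish.

Call a period $t\le T$ *free* if it is not part of a call. Let $I_t$ indicate that a call follows it, and let $e_t=\|\hat c-x_t^*\|$ be the error of that call. By Lemma 5, the conditional mean of $e_t$ is at most
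$$\bar e_t=C\big(w_t/Z^2+1/T\big),\qquad w_t=\sum_{s=t}^{t+B-1}\|x_s^*-x_{s+1}^*\|.$$

The final value $\bar S$ of $S$ is at most $4+V_T+2\sum I_te_t$. Calls occupy disjoint intervals, so $\sum I_tw_t\le V_T$. Hence $\mathsf E\bar S\le C(1+V_T)/Z^2$. The expected number of periods spent in calls is at most $B\,\mathsf E\sum q_t\le\sqrt{BT\,\mathsf E\bar S}$.

For the free periods,
$$\mathsf E\sum_{\rm free}\|c_t-x_t^*\|=\mathsf E\sum_{\rm free}\frac{I_t}{q_t}\|c_t-x_t^*\|\le\mathsf E\sum_{\rm free}\frac{I_t}{q_t}\|\hat c-c_t\|+\sum_{t\le T}\bar e_t.$$
Each increment $\|\hat c-c_t\|$ of $S$ is at most $2\le S$, and $1/q_t\le1+\sqrt{BT/S}$. By comparison with an integral, the first sum is at most $\bar S+3\sqrt{BT\bar S}$. The second is at most $C(BV_T/Z^2+1)$. Since $B(1+V_T)\le\sqrt{BT(1+V_T)}$, this proves (5). □

Now take $V=0$ and $T=\lceil e^{c_0\eta^2/Z^2}\rceil$ in Theorem 2. For every fixed $\eta$, the best possible factor in front of $M\sqrt{nT(1+V_T)}\log^2T$ is therefore $e^{\Theta(1/Z^2)}$ as $Z\to0$. The dependence of the exponent on $\eta$ is also optimal, up to the factor $\Gamma^3$ and an additive $O(\log(2/Z))$.

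The factor $\sqrt T$ in Theorem 3 comes from searching all of $\mathcal X$ at each call. It can be avoided if a distant minimizer is detected by playing only near the current estimate.

**Lemma 6** *For $c\in\mathcal X$ and $\rho\ge1/T$, there is a test that probes only points of $\mathcal X\cap B(c,\rho)$ and has deterministic length at most $ne^{CH/Z^2}\log T$. Each of the following holds with probability at least $1-T^{-2}$.*

*(a) It accepts if $\|x_t^*-c\|\le Z^2\rho/20$ throughout.*

*(b) It rejects if some $z^*\in\mathcal X$ has $d=\|z^*-c\|\ge100\rho/Z$ and $\|x_t^*-z^*\|\le Zd/100$ throughout.*

**Proof:** Consider the unit vectors $e$ with $c+\rho e\in\mathcal X$. Accept at once if there are none. Otherwise let $Y$ be a $Z/100$-net of them with $|Y|\le(300/Z)^n$. Apply Lemma 3 with $a=Z^2/20$, and start from $W\equiv1$.

In each of $N=\lceil4\log(T^2|Y|)/(\varepsilon g)\rceil$ periods, partition $p=W/\sum W$ and draw $i\sim\pi$. Probe $x=c+\rho\mu_i$ in a direction $v\sim N(0,I)$. For $e\in Y_i$, let
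$$\pi_iG(e)=\begin{cases}b\,\mathsf E_{e'\sim p(\cdot\mid Y_i)}\,\ell(e-e',v),&\|\mu_i\|\le Z/4,\\ b\,\ell(e,v),&\|\mu_i\|>Z/4,\end{cases}$$
and let $G=0$ elsewhere. Update $W\leftarrow W\cdot(1+\varepsilon G)$. At the end, reject if $\sum W\ge T^2|Y|$.

(a) In the first case $\sum pG=0$, since $\ell$ is odd. In the second, (1) with $z=c$ gives $-u_t(x)^\top\mu_i\ge a$. Lemma 3 with $m=-e$, where $e\sim p(\cdot\mid Y_i)$, then gives $\mathsf E\sum pG\le-g$. So $\sum W$ is a supermartingale, and Markov's inequality applies.

(b) Let $e^\circ\in Y$ be nearest to $(z^*-c)/d$. The point $z=x+de^\circ$ is within $3Zd/100$ of $x_t^*$, so (1) gives $u_t(x)^\top e^\circ\ge Z/2$. In both cases Lemma 3 yields $\mathsf EG(e^\circ)\ge g$. By the Azuma–Hoeffding inequality, the values $G(e^\circ)$ sum to at least $Ng/2$, except with probability $e^{-Ng^2/(8\Lambda_1^2)}\le T^{-2}$. Then
$$\log W(e^\circ)\ge N\varepsilon g/2-N\varepsilon^2\Lambda_1^2\ge\log(T^2|Y|).\qquad\square$$

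We combine the test with a doubling search, as used in one dimension by Paes Leme et al. [2021].

> **Algorithm 3: Local Tracking**
>
> Start from any $c\in\mathcal X$ and **repeat** the following block. Run the test at $c$ with $\rho=1/T,2/T,4/T,\dots$, until it accepts or $\rho\ge1$. Then set $c\leftarrow\mathrm{Locate}(c,\min\{2,100\rho/Z\})$.

**Theorem 4** *Under the assumptions of Theorem 3, and without knowing $V_T$, Algorithm 3 achieves*
$$\mathrm{Regret}_T\le Mn\,e^{CH/Z^2}(1+V_T)\log^4T.$$

**Proof:** With probability at least $1-1/T$, all completed calls satisfy Lemmas 5 and 6. We work on this event, since its complement contributes $O(M)$.

Fix a block. Let $z^*$ be the minimizer at its start and $d=\|z^*-c\|$. Let $w$ be the path variation up to the start of the next block, and let $d'$ be the value of $d$ there.

By Lemma 6(a), the radii used satisfy $\rho\le\max\{1/T,40(d+w)/Z^2\}$. So throughout the block,
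$$\|x_t-x_t^*\|\le C(d+w+1/T)/Z^3.$$

If $d\le100\rho/Z$ for the final radius, Lemma 5 gives $d'\le C(w/Z^2+1/T)$. Otherwise the test accepted, and Lemma 6(b) forces $w>Zd/100$. Locate then moves $c$ by at most $4d$, so $d'\le5d+w\le Cw/Z$.

The sum of $d+w+1/T$ over all blocks is therefore at most $C(1+V_T)/Z^2$. Each block has length at most $ne^{CH/Z^2}\log^4T$, and the theorem follows. □

On the unit ball, regret of order $\min\{T,1+V_T\}$ is unavoidable even without noise: draw a fresh $\theta$ in each of the first $1+\lfloor V_T\rfloor$ periods and use $\|x-\theta\|^2/5$. So Theorem 4 is optimal in $T$ and $V_T$ up to logarithms.

Algorithm 1 maintains a net of exponential size and is not computationally efficient. For oblivious noise it can be replaced by a simple routine. As in Diakonikolas et al. [2024], we estimate the gradient of a smoothed response function.

**Theorem 5** *Assume the acute angle condition and oblivious noise. Algorithm 2 can be implemented with amortized $O(n)$ arithmetic operations per period, plus at most one projection onto the intersection of $\mathcal X$ with a ball, so that*
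$$\mathrm{Regret}_T\le M\exp\big(C_\eta Z^{-4}\log(2/Z)\big)\sqrt{nT(1+V_T)}\,\log^2T,$$
*where $C_\eta$ depends only on $\eta$.*

**Proof:** By Lemma 5 and (5), it suffices to give such a halving routine with $N\le C_\eta n/Z^4$ and $p\ge\exp(-C_\eta/Z^4)$. Scale so that $c=0$ and $\rho=1$. Put
$$\Delta=1-2\eta,\qquad s_0=4\sqrt{\log(4/\Delta)}/Z,\qquad\beta=\Delta/(8s_0).$$

One step from $x$ draws $v_0\sim N(0,I)$. It then probes $x$ for $\lceil2n/\beta^2\rceil$ periods in directions $v_0+v_t$, with fresh $v_t\sim N(0,I)$. Let $\bar v$ be the average of $b_tv_t$. The next iterate is the projection of $x+\beta\bar v/8$ onto $\mathcal X\cap B(0,1)$. Start at $0$, make $J=\lceil16/\beta^2\rceil$ steps, and return one of the $J+1$ iterates uniformly at random.

Suppose $\|z^*-x\|>1/2$, and let $e$ be the unit vector from $x$ toward $z^*$. By (1), $u_t(x)^\top e\ge Z/2$. Let $Q(v_0)$ be the mean report during the step, given $v_0$. Since the noise is oblivious, $Q$ is the Gaussian smoothing of a fixed function bounded by $1$. Thus $\|\nabla Q\|\le1$, and Markov's inequality gives $\|\bar v-\nabla Q(v_0)\|\le\beta$ with conditional probability at least $1/2$.

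Write $v_0=se+v_\perp$. By (2), the average of $Q$ over $v_\perp$ is at least $\Delta/2$ at $s=s_0$, and at most $-\Delta/2$ at $s=-s_0$. If $s$ were uniform on $[-s_0,s_0]$, then $e^\top\nabla Q$ would have mean at least $4\beta$. It would thus be at least $2\beta$ with probability at least $2\beta$. Comparing densities, this event has probability at least $e^{-C_\eta/Z^2}$ for Gaussian $s$.

When both events occur, $e^\top\bar v\ge\beta$ and $\|\bar v\|\le2$. The step then lowers $\|x-z^*\|^2$ by at least $\beta^2/16$. Hence some iterate is within $1/2$ of $z^*$ with probability at least $e^{-C_\eta J/Z^2}$. Since $J\le C_\eta/Z^2$, the claimed $N$ and $p$ follow. □

## 5 Concluding Remarks

With exact or uniformly noisy comparisons, weak pseudo-convexity is enough for sublinear non-stationary regret. With bounded noise even convexity is not enough, and the angle between the gradient and the direction to the minimizer governs the cost of learning. This cost is polynomial in $1/Z$ when $\eta\le Z/4$, and exponential in $\eta^2/Z^2$ beyond that range, up to logarithmic terms in the exponent. The results concern one comparison per period, since repeated comparisons under the same loss would reduce $\eta$ by majority vote.

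Several questions remain open. We do not know whether the exponent of Theorem 3 can be attained efficiently, or together with the linear dependence on $V_T$ of Theorem 4. Our upper bounds also use smoothness to turn a comparison into the sign of a directional derivative, so the non-smooth part of the question of Gao et al. is not settled here.

## References

P. Auer, P. Gajane, and R. Ortner. Adaptively tracking the best bandit arm with an unknown number of distribution changes. In *COLT*, 2019.

O. Besbes, Y. Gur, and A. Zeevi. Non-stationary stochastic optimization. *Operations Research*, 63(5), 2015.

A. Blum, M. Gupta, G. Li, N. S. Manoj, A. Saha, and Y. Yang. Dueling optimization with a monotone adversary. In *ALT*, 2024.

S. Bubeck, Y. T. Lee, and R. Eldan. Kernel-based methods for bandit convex optimization. In *STOC*, 2017.

Q. Chen, K. Scheinberg, and Z. Xiong. First-order information from noisy comparison oracles. arXiv:2611.29941, 2026.

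P. A. Chou, T. Lookabaugh, and R. M. Gray. Entropy-constrained vector quantization. *IEEE Transactions on Acoustics, Speech, and Signal Processing*, 37(1), 1989.

I. Diakonikolas and D. M. Kane. Near-optimal statistical query hardness of learning halfspaces with Massart noise. In *COLT*, 2022.

I. Diakonikolas, D. M. Kane, V. Kontonis, C. Tzamos, and N. Zarifis. Agnostically learning multi-index models with queries. In *FOCS*, 2024.

R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probability Theory and Related Fields*, 176, 2020.

U. Feige, P. Raghavan, D. Peleg, and E. Upfal. Computing with noisy information. *SIAM Journal on Computing*, 23(5), 1994.

X. Gao, X. Li, and S. Zhang. Online learning with non-convex losses and non-stationary regret. In *AISTATS*, 2018.

K. Jamieson, R. Nowak, and B. Recht. Query complexity of derivative-free optimization. In *NeurIPS*, 2012.

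M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45(6), 1998.

Y. Lu, H. Jadav, M. Pedramfar, R. Singh, and V. Aggarwal. Online convex optimization with dueling feedback. arXiv:2608.15050, 2026.

P. Massart and É. Nédélec. Risk bounds for statistical learning. *Annals of Statistics*, 34(5), 2006.

A. Moitra, W. Perry, and A. S. Wein. How robust are reconstruction thresholds for community detection? In *STOC*, 2016.

R. Paes Leme, B. Sivan, Y. Teng, and P. Worah. Learning to price against a moving target. In *ICML*, 2021.

P. Richtárik and A. Mahran. Near-optimal smooth convex optimization with a comparison oracle. arXiv:2611.29533, 2026.

A. Saha, T. Koren, and Y. Mansour. Dueling convex optimization. In *ICML*, 2021.

T. Yang, L. Zhang, R. Jin, and J. Yi. Tracking slowly moving clairvoyant: Optimal dynamic regret of online learning with true and noisy gradient. In *ICML*, 2016.
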